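# EQUILIBRIA OF MONOTONE GAMES FROM NOISY VALUES: A HYBRID METHOD WITH THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium problem of a monotone game with bounded costs on a product of convex bodies of total dimension $d$, when only bounded unbiased observations of the costs are available. We construct a hybrid iterative method which returns, with high probability, a pure $\varepsilon$-Nash equilibrium after $\mathrm{poly}(d,\log(1/\varepsilon))\,\varepsilon^{-2}$ rounds. Smoothness, Lipschitz continuity and strong monotonicity are not assumed. The players follow a common schedule, but each uses only its own observations. The exponent $2$ is optimal. In contrast, solving the associated variational inequality to accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-4})$ rounds in the worst case, even for two players with scalar actions and Lipschitz costs.

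*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C56, 91A26.

*Key words and phrases.* Mixed equilibrium problem, monotone game, variational inequality, bandit feedback, sample complexity.

## 1. Introduction

Let $C\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal and let $\varphi:C\to\mathbb R$ be convex. The mixed equilibrium problem asks for $x\in C$ with

$$MEP:\quad \Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad \forall y\in C.$$

The basic example is a game. Here $C=C_1\times\dots\times C_N$, where $C_i\subset\mathbb R^{d_i}$ is a convex body and $d=\sum_i d_i$. Player $i$ chooses $x_i\in C_i$ and pays $f_i(x)=f_i(x_i,x_{-i})$. Nash equilibria are the solutions of MEP with $\varphi=0$ and the Nikaidô–Isoda bifunction [15]

$$\Theta(x,y)=\sum_{i=1}^N\big(f_i(y_i,x_{-i})-f_i(x)\big).\tag{1}$$

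A separable $\varphi$ can be absorbed into the costs. We call $x$ an $\varepsilon$-Nash equilibrium if

$$\operatorname{gap}(x):=-\inf_{y\in C}\Theta(x,y)=\sum_{i=1}^N\Big(f_i(x)-\inf_{y_i\in C_i}f_i(y_i,x_{-i})\Big)\le\varepsilon .$$

By a *monotone game* we mean one satisfying the following conditions, which go back to Rosen [16].

**(G1)** Each $f_i:C\to[0,1]$ is convex in $x_i$ and Borel on $\operatorname{int}C$.

**(G2)** There is a Borel map $A=(A_1,\dots,A_N):\operatorname{int}C\to\mathbb R^d$ such that $A_i(x)$ is a subgradient of $f_i(\cdot,x_{-i})$ at $x_i$, and $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in\operatorname{int}C$.

Ceng and Yao [6], and then Zhang and Chen [18], treated MEP through the auxiliary problem

$$\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle K'(u_n)-K'(x_n),\eta(y,u_n)\rangle\ge0,\qquad\forall y\in C,\tag{2}$$

followed by an anchored averaging step. The scheme of [18] simultaneously solves a variational inequality and a fixed point problem. These methods fix the kernel $K$ and solve (2) exactly. They also require $\Theta$ to be concave in $x$ and to satisfy $\Theta(x,y)+\Theta(y,x)\le0$. A monotone game need have neither property: if $f_1=f_2=(x_1-x_2)^2$ on $[0,1]^2$, then $\Theta((s,s),(t,t))=2(s-t)^2$.

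We ask what can be done when the problem is known only through noisy values. In each *round* the players choose a profile $x\in C$. Player $i$ then observes a number $Y_i\in[0,1]$ whose conditional mean, given the past and all random choices made so far, is $f_i(x)$.

For one player, $\mathrm{poly}(d)\,\varepsilon^{-2}$ rounds suffice up to logarithms, by Agarwal, Foster, Hsu, Kakade and Rakhlin [1]. The same holds for convex–concave zero-sum games, by letting both players run the algorithm of Bubeck, Eldan and Lee [5]. That reduction relies on concavity of $\Theta$ in $x$.

For smooth, strongly monotone games, Bravo, Leslie and Mertikopoulos [4] obtained squared distance $O(n^{-1/3})$ to the equilibrium after $n$ rounds. Ba, Lin, Zhang and Zhou [3] improved this to $\tilde O(n^{-1/2})$. For smooth games without strong monotonicity, Dong, Wang and Yu [9] give a last-iterate rate $O(n^{-1/4})$. To our knowledge, the one-player exponent has not been attained for general monotone games, even smooth ones.

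We attain it by keeping the two ingredients of [6, 18], an auxiliary problem and anchoring, while letting the players learn the kernel. Each player samples from an ellipsoid with centre $x_i$ and shape matrix $S_i$. Averaging $A$ over these ellipsoids gives an operator $\mathcal A(x,S)$ which is monotone jointly in $(x,S)$ and can be estimated from values. The scheme is

$$\begin{cases}
F_k(x,S)=\mathcal A(x,S)+\big(p_k+\lambda_k(x-x_k),\,-\tau_{k+1}(I+S^{-1})\big),\\[2pt]
(\hat x_k,\hat S_k)\ \text{approximately solves the variational inequality for }F_k,\\[2pt]
T_k=I+\hat S_k^{-1},\qquad x_{k+1}=T_k\hat x_k,\qquad S_{k+1}=I+\hat S_k,\\[2pt]
p_{k+1}=T_k^{-1}\big(p_k+\lambda_k(\hat x_k-x_k)\big).
\end{cases}\tag{3}$$

After stage $k$ the game is rewritten in the coordinates $T_kx$. This amounts to updating a quadratic kernel.

Theorem 3.1 shows that, under (G1)–(G2), the scheme finds an $\varepsilon$-Nash equilibrium with high probability in $\mathrm{poly}(d,\log(1/\varepsilon))\,\varepsilon^{-2}$ rounds. Theorem 3.3 shows that the exponent $2$ is optimal. It also shows that this exponent cannot be reached by making the gap of the variational inequality for $A$ at most $\varepsilon$. That task needs $\Omega(\varepsilon^{-4})$ rounds for Lipschitz costs and $\Omega(\varepsilon^{-3})$ for smooth costs.

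Several tools are borrowed. Gradient estimation by sampling spheres and ellipsoids appears in [10, 17], and adaptively shaped sampling in [5, 14]. Joint convexity in location and scale, together with a log-determinant term, is familiar from variational inference [7]. The inner solver uses the recursive regularization of [2, 8]. The new steps are the rescaling in (3), under which errors accumulate only additively, and the certificate in Lemma 2.4.

Our guarantee concerns the profile returned at the end, not regret or the actions used for exploration. We count observations rather than arithmetic operations, and have not optimized the power of $d$.

## 2. Preliminaries

Subscripts $i,j$ refer to players and $k$ to stages. All $d\times d$ matrices are block diagonal, with blocks of sizes $d_1,\dots,d_N$. We write $|\cdot|$ for the Euclidean norm of a vector. For matrices and for pairs $z=(x,S)$, we use the Frobenius inner product and its norm $\|\cdot\|$. We put $Tz=(Tx,TS)$.

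Let $B=B_1\times\dots\times B_N$ be the product of the unit balls. Let $\xi$ be uniform on $B$, and let $\sigma_i$ be uniform on the unit sphere of $\mathbb R^{d_i}$, all independent. The set

$$\mathcal K=\{(x,S):x+2SB\subset C\}$$

is compact and convex. For $(x,S)\in\mathcal K$ with $S$ invertible, define $\mathcal A(x,S)$ by

$$\langle\mathcal A(x,S),(y,M)\rangle=\mathbb E\langle A(x+S\xi),\,y+M\xi\rangle .\tag{4}$$

An invertible change of coordinates $x'=Tx$ replaces $A$ by $T^{-\top}A\circ T^{-1}$. It preserves (G1), (G2) and the gap, and the new operator satisfies

$$\langle\mathcal A'(Tz),Tw\rangle=\langle\mathcal A(z),w\rangle.\tag{5}$$

Each player can carry out its part of such a change alone.

For a closed convex set $Z$, let $P_Z$ be the metric projection. A point $z\in Z$ solves $VI(Z,F)$ if $\langle F(z),w-z\rangle\ge0$ for all $w\in Z$.

**Lemma 2.1.** *(i) [11] If $Z$ is a nonempty compact convex subset of a Euclidean space and $F$ is continuous, then $VI(Z,F)$ has a solution.*

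*(ii) [13] A convex body in $\mathbb R^n$ contains an ellipsoid of maximal volume. The body is contained in the $n$-fold dilation of this ellipsoid about its centre.*

For $z=(x,S)\in\mathcal K$ with $S$ invertible, put

$$a(\xi)=S^\top A(x+S\xi),\qquad g_i=\mathbb E\,a_i(\xi),\qquad G_i=\mathbb E\,[a_i(\xi)\xi_i^\top],$$

$$h_i(v)=\mathbb E f_i\big(x_i+S_iv,\,(x+S\xi)_{-i}\big).$$

Thus $S^\top\mathcal A(z)=(g,G)$.

**Lemma 2.2.** *Assume (G1)–(G2).*

*(i) We have $|a_i|\le1$ on $B$, and*

$$g_i=d_i\,\mathbb E[h_i(\sigma_i)\sigma_i],\qquad G_i=d_i\,\mathbb E[h_i(\sigma_i)\sigma_i\sigma_i^\top]-\mathbb E[h_i(\xi_i)]\,I.\tag{6}$$

*In particular, $G$ is symmetric.*

*(ii) The operator $\mathcal A$ is monotone.*

*(iii) Let $z=(x,S)$ and $z'=(x',S')$ belong to $\mathcal K$, and let $S^{-1}$ and $S'^{-1}$ have operator norm at most $R$. Then*

$$\|\mathcal A(z)-\mathcal A(z')\|\le14d^{3/2}R^2\|z-z'\|.$$

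*Proof.* (i) For $\xi\in B$ and a unit vector $v$, the point $x_i+S_i(\xi_i+v)$ lies in $C_i$. The subgradient inequality and $0\le f_i\le1$ give $\langle a_i(\xi),v\rangle\le1$.

For fixed $\xi_{-i}$, the function $\xi_i\mapsto f_i(x+S\xi)$ is therefore Lipschitz on $B_i$, with gradient $a_i$ almost everywhere. Apply the divergence theorem to this function and to its products with the coordinates of $\xi_i$. Averaging over $\xi_{-i}$ gives (6).

(ii) Put $X=x+S\xi$ and $X'=x'+S'\xi$. By (4),

$$\langle\mathcal A(z)-\mathcal A(z'),z-z'\rangle=\mathbb E\langle A(X)-A(X'),X-X'\rangle\ge0.$$

(iii) Put $r=R\|z-z'\|$. If $r<1/2$, then

$$(1-2r)B\subset S^{-1}(x'-x+S'B)\subset(1+2r)B .$$

Hence the uniform distributions on $x+SB$ and $x'+S'B$ have total variation distance at most $1-\big(\frac{1-2r}{1+2r}\big)^d\le4dr$. The bound $4dr$ is trivial if $r\ge1/2$.

Couple $X=x+S\xi$ and $X'=x'+S'\xi'$ so that $\mathbb P(X\ne X')\le4dr$. When $X=X'$, we have $|\xi_i-\xi_i'|\le2r$ for all $i$. By (i), $|A|\le\sqrt d\,R$ on both supports. Therefore

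$$\|\mathcal A(z)-\mathcal A(z')\|\le2r\sqrt d\,R+4dr\cdot2\sqrt{2d}\,R\le14d^{3/2}Rr.\qquad\square$$

Formula (6) allows the players to sample $\mathcal A(z)$ in $N+1$ rounds, numbered $0,\dots,N$. Player $i$ draws fresh $\xi_i$ and $\sigma_i$. It plays $x_i+S_i\sigma_i$ in round $i$ and $x_i+S_i\xi_i$ in all other rounds. Let $Y_i$ and $Y_i'$ be its observations in rounds $i$ and $0$. Then

$$\widehat{\mathcal A}_i(z)=S_i^{-\top}\big(d_iY_i\sigma_i,\ d_iY_i\sigma_i\sigma_i^\top-Y_i'I\big)\tag{7}$$

is an unbiased estimate of the $i$th block of $\mathcal A(z)$. If $S^{-1}$ has operator norm at most $R$, then $\|\widehat{\mathcal A}(z)\|\le3dR$.

We next describe the inner solver. Let $Z$ be a compact convex set of diameter at most $D$, and let $F$ be continuous and monotone on $Z$. Suppose that at any $w\in Z$ we can draw $\widehat F(w)$ with conditional mean $F(w)$ and norm at most $L$. Given $v_0\in Z$, $\omega>0$, an integer $J\ge1$ and $\delta\in(0,1)$, put

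$$n_0=\big\lceil64J^2L^2\omega^{-2}(2+\log(J/\delta))\big\rceil.$$

For $l=1,\dots,J$, define

$$\mu_l=\frac{2^l\omega}{4JD},\qquad \nu_l=\sum_{s=1}^l\mu_s,\qquad c_l=\frac1{\nu_l}\sum_{s=1}^l\mu_sv_{s-1},$$

and compute $v_l=w_{n_0+1}$ from

$$w_1=c_l,\qquad w_{t+1}=P_Z\Big(\big(1-\tfrac1t\big)w_t+\tfrac1t\big(c_l-\widehat F(w_t)/\nu_l\big)\Big).\tag{8}$$

The following lemma is a version of recursive regularization [2, 8]. We include a proof, which uses an exponential moment argument of the kind found in [12].

**Lemma 2.3.** *With probability at least $1-\delta$, there is $z^*\in Z$ such that $\|v_J-z^*\|\le2^{-J}D$ and*

$$\langle F(z^*),w-z^*\rangle\ge-\omega\|w-z^*\|,\qquad\forall w\in Z.$$

*Proof.* Put $\Phi_0=F$ and

$$\Phi_l(w)=\Phi_{l-1}(w)+\mu_l(w-v_{l-1})=F(w)+\nu_l(w-c_l).$$

Let $z_l^*$ solve $VI(Z,\Phi_l)$. Fix $l\ge1$ and condition on the earlier phases.

Since $c_l\in Z$, induction in (8) gives $\|w_t-c_l\|\le L/\nu_l$. Thus (8) is a projected step of size $1/(\nu_lt)$ along an unbiased estimate of $\Phi_l(w_t)$ of norm at most $2L$.

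Put $r_t=\nu_l^2\|w_t-z_l^*\|^2/L^2$. Since $\langle\Phi_l(w_t),w_t-z_l^*\rangle\ge\nu_l\|w_t-z_l^*\|^2$, we obtain

$$t\,r_{t+1}\le(t-2)r_t+2\zeta_t+\frac4t,\qquad \zeta_t=\frac{\nu_l}{L^2}\langle F(w_t)-\widehat F(w_t),w_t-z_l^*\rangle .$$

Conditionally on the past, $\zeta_t$ has mean zero and lies in an interval of length $2\sqrt{r_t}$. Hoeffding's lemma yields

$$\mathbb E\,e^{t r_{t+1}/4}\le e^{1/t}\,\mathbb E\,e^{(t-3/2)r_t/4}.$$

It follows that $\mathbb E\,e^{t r_{t+1}/4}\le e^2$ for all $t$. This is immediate for $t=1$. For $t\ge2$, the induction hypothesis and Jensen's inequality bound the right side by $\exp(\frac1t+2-\frac1{t-1})$.

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\|v_l-z_l^*\|\le\frac{2L}{\mu_l}\sqrt{\frac{2+\log(J/\delta)}{n_0}}\le2^{-l}D,\qquad l=1,\dots,J.$$

Also $\|v_0-z_0^*\|\le D$. We work on this event.

The variational inequalities for $z_{l-1}^*$ and $z_l^*$, together with monotonicity, give $\langle z_l^*-v_{l-1},z_{l-1}^*-z_l^*\rangle\ge0$. Hence

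$$\|z_l^*-v_{l-1}\|^2+\|z_l^*-z_{l-1}^*\|^2\le\|z_{l-1}^*-v_{l-1}\|^2\le(2^{1-l}D)^2 .$$

Summing a geometric series gives $\|z_J^*-v_{l-1}\|\le2^{2-l}D$. Consequently

$$\|\Phi_J(z_J^*)-F(z_J^*)\|\le\sum_{l=1}^J\mu_l2^{2-l}D=\omega.$$

Take $z^*=z_J^*$. $\square$

Let $z=(x,S)\in\mathcal K$ with $S=S^\top\succeq I$, and let $p\in\mathbb R^d$. We call $(z,p)$ **$(\tau,\omega)$-balanced** if

$$\langle\mathcal A(z)+(p,-\tau I),\,w-z\rangle\ge-\tau-3\omega\|w-z\|,\qquad\forall w\in\mathcal K.\tag{9}$$

The matrix in $w$ need not be symmetric. Although (9) involves only averages, it controls the gap at the single point $x$, however large $C$ is in the current coordinates.

**Lemma 2.4.** *Assume (G1)–(G2). Let $R\ge2$ and $\tau,\omega>0$. Suppose that $(z,p)$ is $(\tau,\omega)$-balanced, that $\operatorname{tr}S\le R$, and that $R(|p|+3\omega)\le\tau/10$. Then*

$$\operatorname{gap}(x)\le216\,dR^2\tau .$$

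*Proof.* The map $a$ is the operator of the game written on $\widetilde C=S^{-1}(C-x)$. This set contains $2B$, and $x$ corresponds to $0$. We identify a vector in one block with its extension by zero.

Let $M$ be symmetric and positive semidefinite, with $y+2MB\subset\widetilde C$. Apply (9) to $w=(x+Sy,SM)$. Since $\|w-z\|\le R(|y|+\|M\|+1)$ and $\operatorname{tr}(SM)\ge\operatorname{tr}M$, we get

$$\mathbb E\langle a(\xi),y+M\xi\rangle\ge\operatorname{tr}G+\tau\operatorname{tr}M-\frac\tau{10}(|y|+\|M\|)-2\tau R.\tag{10}$$

Put $q(\xi)=\langle a(\xi)-a(0),\xi\rangle$. Then $q\ge0$ and $\mathbb Eq=\operatorname{tr}G$. In (10), take $M=0$, first with $y=0$ and then, if $g_i\neq0$, with $y=-2g_i/|g_i|$. This gives

$$0\le\operatorname{tr}G\le2\tau R,\qquad |g_i|\le2\tau R.\tag{11}$$

We first bound $a_i(0)$. Let $\xi^{(j)}$ be $\xi$ with block $j$ replaced by zero, and put

$$q_j(\xi)=\langle a_j(\xi)-a_j(\xi^{(j)}),\xi_j\rangle\ge0,\qquad b_j=\mathbb E\,a_j(\xi^{(j)}).$$

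Then $\mathbb Eq_j=\operatorname{tr}G_j$, and

$$q(\xi)+\langle a(0),\xi\rangle=\sum_jq_j(\xi)+\sum_j\langle a_j(\xi^{(j)}),\xi_j\rangle .$$

Multiply by $\xi_i$ and take expectations. In the last sum the terms with $j\ne i$ vanish by independence. Since $\mathbb E\,\xi_i\xi_i^\top=I/(d_i+2)$, we obtain

$$|a_i(0)-b_i|\le2(d_i+2)\operatorname{tr}G .$$

The function $H(v)=h_i(v)-h_i(0)-\langle b_i,v\rangle$ is convex, nonnegative and zero at $0$. Hence

$$\mathbb EH(\xi_i)\le\mathbb E|\xi_i|\;\mathbb EH(\sigma_i)=\frac{d_i}{d_i+1}\mathbb EH(\sigma_i).$$

By (6), $\operatorname{tr}G_i=d_i\big(\mathbb EH(\sigma_i)-\mathbb EH(\xi_i)\big)$, and so

$$|g_i-b_i|=d_i\big|\mathbb E[H(\sigma_i)\sigma_i]\big|\le d_i\,\mathbb EH(\sigma_i)\le(d_i+1)\operatorname{tr}G_i.$$

Combining these estimates with (11) gives

$$|a_i(0)|\le(3d_i+6)\,2\tau R\le18d_i\tau R.\tag{12}$$

Next we show that distant deviations bring no further gain. Let $v$ be a unit vector in block $i$, and let $t>0$ satisfy $tv\in\operatorname{int}\widetilde C$. Take $y=tv/2$ and $M=tvv^\top/4$. Then $y+2MB$ is the segment $[0,tv]$, and

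$$y+M\xi=t\psi(\xi)v,\qquad \psi(\xi)=\tfrac12+\tfrac14\langle v,\xi\rangle\in[0,1].$$

Thus (10) reads

$$t\,\mathbb E[\psi(\xi)\langle a(\xi),v\rangle]\ge\operatorname{tr}G+\tfrac7{40}t\tau-2\tau R.\tag{13}$$

Monotonicity gives

$$\langle a(tv),tv-\xi\rangle\ge t\langle a(\xi),v\rangle-q(\xi)-\langle a(0),\xi\rangle.$$

Multiply by $\psi(\xi)$ and take expectations. We have $\mathbb E\psi=1/2$ and $\mathbb E[\psi\xi]=\gamma v$ with $\gamma>0$. Therefore

$$\begin{aligned}
\tfrac t2\langle a(tv),v\rangle&\ge t\,\mathbb E[\psi\langle a(\xi),v\rangle]-\mathbb E[\psi q]+\gamma\langle a(tv)-a(0),v\rangle\\
&\ge\tfrac7{40}t\tau-2\tau R,
\end{aligned}$$

by (13), monotonicity and $\mathbb E[\psi q]\le\operatorname{tr}G$.

The last expression is positive at $t=12R$. So if the ray extends beyond this point in $\widetilde C$, the convex cost of player $i$ is nondecreasing from there on. It suffices to consider deviations of length at most $12R$, and these gain at most $12R|a_i(0)|$. Now use (12) and sum over $i$. $\square$

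## 3. Main result

We first complete the description of (3). Fix $\varepsilon,\beta\in(0,1)$. Let $m$ be the least positive integer with $(8dm)^4\le\varepsilon2^m$, and put

$$R=8dm,\qquad \tau_k=3d\,2^{-k},\qquad \omega=\frac{\tau_m}{R^4},\qquad \lambda_k=\frac{4\omega^2}{\tau_{k+1}}.$$

Then $m=O(\log(2d/\varepsilon))$, and

$$m>12,\qquad R>100,\qquad R^4\le2^m\le2R^4/\varepsilon,\qquad\tau_m\le1.\tag{14}$$

Each player chooses affine coordinates in which an ellipsoid of maximal volume in $C_i$ is $2B_i$. Start from $z_0=(x_0,S_0)=(0,I)$ and $p_0=0$. At stage $k=0,\dots,m-1$, in the current coordinates, let

$$Z_k=\Big\{(x,S)\in\mathcal K:\ S=S^\top,\ \ R^{-1}I\preceq S\preceq RI,\ \ |(x-x_k)_i|\le\frac{R\tau_{k+1}}\omega\ \ \forall i\Big\}.$$

Run (8) for $F_k$ on $Z_k$, estimating $\mathcal A$ by (7), with

$$v_0=z_k=(x_k,S_k),\qquad L=R^3,\qquad D=R^3/\omega,\qquad J=6m,\qquad\delta=\beta/m.$$

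Let $\hat z_k=(\hat x_k,\hat S_k)$ be the result. Perform the updates in (3) and change coordinates by $T_k$. The output $\bar x$ is $x_m$, expressed in the original coordinates.

The set $Z_k$ is a product over the players, so every operation splits into blocks. Player $i$ needs only $C_i$, its index, the numbers $N,d,\varepsilon,\beta$, a common clock and its own observations. If its block of $z_k$ lies outside its factor of $Z_k$, it plays and finally returns a fixed interior action. The proof shows that this can happen only on the failure event.

**Theorem 3.1.** *Let a game on a product of convex bodies of total dimension $d$ satisfy (G1)–(G2). Let the observations be $[0,1]$-valued and conditionally unbiased. For all $\varepsilon,\beta\in(0,1)$, the scheme (3) uses at most*

$$c\,d^{21}\log^{27}\!\Big(\frac{2d}\varepsilon\Big)\log\Big(\frac2\beta\Big)\,\frac1{\varepsilon^2}$$

*rounds, where $c$ is an absolute constant. With probability at least $1-\beta$, its output satisfies $\operatorname{gap}(\bar x)\le\varepsilon$.*

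*Proof.* We show by induction that, with probability at least $1-k\beta/m$,

$$(z_k,p_k)\text{ is }(\tau_k,\omega)\text{-balanced},\qquad \operatorname{tr}S_k\le(7k+1)d,\qquad |p_k|\le k\omega R.\tag{15}$$

*Step 1. The initial pair.* Let $w=(y,M)\in\mathcal K$. By convexity, $(ty,I+t(M-I))\in\mathcal K$ for $t\in[0,1]$. Maximality of the volumes gives $|\det(I+t(M-I))|\le1$. Differentiating at $0$, we find $\operatorname{tr}(M-I)\le0$.

Lemma 2.1(ii) gives $C_i\subset2d_iB_i$. Hence, by Lemma 2.2(i),

$$|\langle\mathcal A(z_0),w-z_0\rangle|\le\sum_i\mathbb E|y_i+M_i\xi_i-\xi_i|\le\sum_i(2d_i+1)\le\tau_0 .$$

This proves (15) for $k=0$.

*Step 2. The inner solver.* Assume (15) for some $k<m$. Write $\tau=\tau_{k+1}$, $\lambda=\lambda_k$, $F=F_k$ and $Z=Z_k$. Then $z_k\in Z$, $\omega\le\tau/R^4$ and $\lambda\le1$.

The operator $F$ is monotone on $Z$, by Lemma 2.2(ii) and the convexity of $-\log\det S$. By Lemma 2.2(iii), its Lipschitz constant on $Z$ is at most

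$$14d^{3/2}R^2+\lambda+\tau R^2\le2R^4.$$

Its estimate has norm at most

$$3dR+|p_k|+4\omega R\sqrt d+\tau\sqrt d\,(1+R)\le R^3.$$

The diameter of $Z$ is at most $2\sqrt d\,(R\tau/\omega+R)\le D$. Finally, (14) gives $1/\omega\le4^m$ and $2R^7\omega^{-2}\le2^{6m}$. Thus

$$2^{-J}D\le\rho:=\frac{\omega}{2R^4}.$$

By Lemma 2.3, except with conditional probability $\beta/m$, there is $z^*=(x,S)\in Z$ with $\|\hat z_k-z^*\|\le\rho$ and

$$\langle F(z^*),w-z^*\rangle\ge-\omega\|w-z^*\|,\qquad\forall w\in Z.\tag{16}$$

We work on this event.

*Step 3. The trace grows only additively.* Put $u=x-x_k$. Taking $w=z_k$ in (16) gives

$$\begin{aligned}
&\langle\mathcal A(z^*),z^*-z_k\rangle+\langle p_k,u\rangle+\lambda|u|^2\\
&\qquad-\tau\operatorname{tr}(S-S_k)-\tau d+\tau\operatorname{tr}(S^{-1}S_k)\le\omega\|z^*-z_k\|.
\end{aligned}$$

Since $\tau_k=2\tau$, the balance of $(z_k,p_k)$ gives

$$\langle\mathcal A(z_k),z^*-z_k\rangle+\langle p_k,u\rangle\ge2\tau\operatorname{tr}(S-S_k)-2\tau-3\omega\|z^*-z_k\|.$$

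Subtract, and use the monotonicity of $\mathcal A$ and $S_k\succeq I$. We obtain

$$\lambda|u|^2+\tau\operatorname{tr}S+\tau\operatorname{tr}S^{-1}\le\tau(\operatorname{tr}S_k+d+2)+4\omega|u|+4\omega\|S-S_k\|.$$

The last term is at most $4\omega R\sqrt d\le\tau$. With $s=2\omega|u|/\tau$, we have $\lambda|u|^2-4\omega|u|=\tau(s^2-2s)$. Therefore

$$(s-1)^2+\operatorname{tr}S+\operatorname{tr}S^{-1}\le\operatorname{tr}S_k+d+4<R.\tag{17}$$

In particular,

$$R^{-1}I\prec S\prec RI,\qquad |u|<R\tau/\omega,\qquad \lambda|u|=2\omega s\le2\omega(1+\sqrt R).\tag{18}$$

So the spectral bounds and the bounds on $x-x_k$ in the definition of $Z$ are inactive at $z^*$.

*Step 4. Nonsymmetric test matrices.* We claim that

$$\langle F(z^*),w-z^*\rangle\ge-\sqrt2\,\omega\|w-z^*\|,\qquad\forall w\in\mathcal K.\tag{19}$$

Let $w=(y,M)\in\mathcal K$ and $U=M-S$. For small $t\ge0$, put

$$S(t)=\big((S+tU)(S+tU)^\top\big)^{1/2}.$$

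Then $S(t)B=(S+tU)B$. By convexity of $\mathcal K$ and (18), the pair $(x+t(y-x),S(t))$ lies in $Z$ for small $t$.

The derivative $V=S'(0)$ is symmetric and satisfies

$$VS+SV=US+SU^\top .\tag{20}$$

In an orthonormal eigenbasis of $S$, this says that each entry $V_{ab}$ is a convex combination of $U_{ab}$ and $U_{ba}$. Thus $\|V\|\le\sqrt2\|U\|$. Equation (20) also shows that $W=S^{-1}(U-V)$ is skew-symmetric.

Let $Q$ be the matrix component of $F(z^*)$. By Lemma 2.2(i), applied at $z^*$, the matrix $SQ=G-\tau(S+I)$ is symmetric. Hence

$$\langle Q,U-V\rangle=\langle SQ,W\rangle=0.$$

Insert $(x+t(y-x),S(t))$ in (16), divide by $t$ and let $t\downarrow0$. This gives

$$\langle F(z^*),w-z^*\rangle=\langle F(z^*),(y-x,V)\rangle\ge-\omega\|(y-x,V)\|,$$

which proves (19).

*Step 5. Rescaling.* By (19) and the bounds in Step 2, every $w\in\mathcal K$ satisfies

$$\begin{aligned}
\langle F(\hat z_k),w-\hat z_k\rangle
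&\ge-\sqrt2\,\omega\big(\|w-\hat z_k\|+\rho\big)-R^3\rho-2R^4\rho\|w-\hat z_k\|\\
&\ge-\tau-3\omega\|w-\hat z_k\|.
\end{aligned}\tag{21}$$

By (3), $z_{k+1}=T_k\hat z_k$ and

$$F(\hat z_k)=\mathcal A(\hat z_k)+T_k(p_{k+1},-\tau I).$$

Put $w'=T_kw$. By (5) and the symmetry of $T_k$, the left side of (21) equals

$$\langle\mathcal A'(z_{k+1})+(p_{k+1},-\tau I),\,w'-z_{k+1}\rangle .$$

Since $T_k\succeq I$, we have $\|w-\hat z_k\|\le\|w'-z_{k+1}\|$. Also $S_{k+1}=I+\hat S_k$ is symmetric and $S_{k+1}\succeq I$. Thus $(z_{k+1},p_{k+1})$ is $(\tau_{k+1},\omega)$-balanced in the new coordinates.

By (17) and (18),

$$\operatorname{tr}S_{k+1}\le d+\operatorname{tr}S+\sqrt d\,\rho\le\operatorname{tr}S_k+7d,$$

$$|p_{k+1}|\le|p_k|+\lambda|u|+\lambda\rho\le|p_k|+\omega R.$$

This completes the induction.

*Step 6. Conclusion.* With probability at least $1-\beta$, (15) holds for $k=m$. Then $\operatorname{tr}S_m\le R$ and

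$$R(|p_m|+3\omega)\le\omega R^3\le\tau_m/10.$$

Lemma 2.4 gives

$$\operatorname{gap}(\bar x)\le648\,d^2R^22^{-m}\le R^42^{-m}\le\varepsilon .$$

The number of rounds is $(N+1)mJn_0$. By (14), $1/\omega\le R^8/(d\varepsilon)$. Since $N\le d$, the number of rounds is

$$O\big(d^{21}m^{26}\log(m/\beta)\,\varepsilon^{-2}\big).$$

The stated bound follows from $m=O(\log(2d/\varepsilon))$. $\square$

The theorem also applies when the observations are values of a bifunction.

**Corollary 3.2.** *Let $\varepsilon,\beta\in(0,1)$. In each of the following cases, $\mathrm{poly}(d,\log(1/\varepsilon))\log(2/\beta)\,\varepsilon^{-2}$ conditionally unbiased $[-1,1]$-valued observations suffice to find, with probability at least $1-\beta$, a point $\bar x\in C$ such that*

$$\Theta(\bar x,y)+\varphi(y)-\varphi(\bar x)\ge-\varepsilon,\qquad\forall y\in C.$$

*(i) The bifunction is (1) for a game satisfying (G1)–(G2), and $\varphi=0$. One observes $\Theta(x,y)$ at pairs differing in at most one block.*

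*(ii) The set $C$ is a convex body, $\Theta$ vanishes on the diagonal and is concave in $x$ and convex in $y$, and $\varphi$ is convex. One observes $\Psi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$, where $|\Psi|\le1$.*

*Proof.* (i) Fix $o\in\operatorname{int}C$. The costs

$$\tilde f_i(x)=\tfrac12\big(1-\Theta(x,(o_i,x_{-i}))\big)=\tfrac12\big(1+f_i(x)-f_i(o_i,x_{-i})\big)$$

define a monotone game with operator $A/2$ and half the original gap. One round of this game takes $N$ observations. Apply Theorem 3.1 with accuracy $\varepsilon/2$.

(ii) Consider the game on $C\times C$ with costs $(1-\Psi)/2$ and $(1+\Psi)/2$. A finite concave–convex function is continuous in the interior of its domain. The least-norm subgradients of the two costs form a Borel map, which is monotone by the subgradient inequalities.

Theorem 3.1, with accuracy $\varepsilon/2$, gives $(\bar x,\bar y)$ with

$$\sup_x\Psi(x,\bar y)-\inf_y\Psi(\bar x,y)\le\varepsilon.$$

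The supremum is at least $\Psi(\bar y,\bar y)=0$. $\square$

Case (ii) covers the bounded finite-dimensional problems MEP of [6, 18], and can also be derived from [5]. Case (i) requires no concavity. We make no claim for bifunctions outside these two classes.

Finally we turn to lower bounds. The dual gap of the variational inequality for $A$ is

$$\operatorname{gap}_{VI}(x)=\sup_{y\in\operatorname{int}C}\langle A(y),x-y\rangle .$$

By monotonicity it is at most $\sup_{y\in C}\langle A(x),x-y\rangle$, the usual upper bound for $\operatorname{gap}(x)$. Parts (ii) and (iii) below therefore apply to that quantity too.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le10^{-3}$, $N=2$ and $C=[-1,1]^2$. Let the observations be conditionally independent Bernoulli variables. Consider any method, possibly centralized and randomized, which returns $\bar x$ after $n$ rounds.*

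*(i) If $\mathbb P(\operatorname{gap}(\bar x)\le\varepsilon)\ge3/4$ for every monotone game with affine costs, then $n\ge c\varepsilon^{-2}$.*

*(ii) If $\mathbb P(\operatorname{gap}_{VI}(\bar x)\le\varepsilon)\ge3/4$ for every monotone game with continuously differentiable, $1$-Lipschitz costs, then $n\ge c\varepsilon^{-4}$.*

*(iii) If the guarantee in (ii) is required only when the costs also have $1$-Lipschitz gradients, then $n\ge c\varepsilon^{-3}$.*

*Proof.* Suppose two games have costs in $[1/4,3/4]$ which differ by at most $\Delta$, and have disjoint sets of acceptable outputs. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $2n\cdot\frac{16}3\Delta^2$. Success on both games forces their total variation distance to be at least $1/2$. Pinsker's inequality then gives

$$n\ge\frac1{22\Delta^2}.\tag{22}$$

For (i), take $f_1^\pm=\frac12\pm2\varepsilon x_1$ and $f_2^\pm=\frac12$. The gaps are $2\varepsilon(1\pm x_1)$, so the acceptable sets are disjoint. Apply (22) with $\Delta=4\varepsilon$.

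For (ii) and (iii), put $\theta=5\varepsilon$. Let $0<r\le1$ and $0<\kappa\le1/10$ satisfy $\kappa r=\theta$. Define

$$\chi(t)=\max\{-1,\min\{1,t/r\}\},\qquad \psi(t)=1-|\chi(t)|.$$

With $u=x_1-x_2$ and $s=x_1+x_2$, set

$$f_i^\pm(x)=\frac12+\kappa\int_0^u\chi(t)\,dt+\frac\theta2s^2\pm(-1)^{i-1}\theta\int_0^u\psi(t)\,dt,\qquad i=1,2 .$$

These costs are continuously differentiable, $1$-Lipschitz and take values in $[1/4,3/4]$. Since $|\int_0^u\psi|\le r/2$, the two games differ by at most $\Delta=\theta r$. Their operators are

$$A^\pm(x)=\kappa\chi(u)\,(1,-1)+\theta\big(s\pm\psi(u)\big)(1,1).$$

For two points $x,x'$, put $\alpha=|\chi(u)-\chi(u')|$ and $\gamma=|s-s'|$. We have $(\chi(u)-\chi(u'))(u-u')\ge r\alpha^2$ and $|\psi(u)-\psi(u')|\le\alpha$. Hence

$$\langle A^\pm(x)-A^\pm(x'),x-x'\rangle\ge\theta(\alpha^2+\gamma^2-\alpha\gamma)\ge0 .$$

In particular, each cost is convex in the player's own variable, and both games are monotone.

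At $y=\mp(\frac14,\frac14)$ we have $A^\pm(y)=\pm\frac\theta2(1,1)$. Therefore

$$\operatorname{gap}^\pm_{VI}(x)\ge\frac\theta4\pm\frac\theta2\,s.$$

Since $\theta/4>\varepsilon$, an acceptable output must satisfy $\pm s<0$. The acceptable sets are thus disjoint.

For (ii), choose $\kappa=1/10$ and $r=50\varepsilon$, so that $\Delta=250\varepsilon^2$.

For (iii), choose $r=\sqrt{50\varepsilon}$ and $\kappa=r/10$, so that $\Delta=5\sqrt{50}\,\varepsilon^{3/2}$. The gradients of the costs then have Lipschitz constant at most $2(\kappa+\theta)/r+2\theta\le1$.

In both cases (22) gives the assertion. $\square$

## References

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade and A. Rakhlin, *Stochastic convex optimization with bandit feedback*, SIAM J. Optim. 23 (2013), 213–240.

[2] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems 31 (2018).

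[3] W. Ba, T. Lin, J. Zhang and Z. Zhou, *Doubly optimal no-regret online learning in strongly monotone games with bandit feedback*, arXiv:2112.02856.

[4] M. Bravo, D. S. Leslie and P. Mertikopoulos, *Bandit learning in concave N-person games*, Advances in Neural Information Processing Systems 31 (2018).

[5] S. Bubeck, R. Eldan and Y. T. Lee, *Kernel-based methods for bandit convex optimization*, J. ACM 68 (2021), no. 4.

[6] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. 214 (2008), 186–201.

[7] E. Challis and D. Barber, *Gaussian Kullback–Leibler approximate inference*, J. Mach. Learn. Res. 14 (2013), 2239–2286.

[8] L. Chen and L. Luo, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res. 25 (2024).

[9] J. Dong, B. Wang and Y. Yu, *Uncoupled and convergent learning in monotone games under bandit feedback*, arXiv:2408.08395.

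[10] A. D. Flaxman, A. T. Kalai and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, Proc. ACM–SIAM Symposium on Discrete Algorithms (2005), 385–394.

[11] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. 115 (1966), 271–310.

[12] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proc. Conference on Learning Theory (2019).

[13] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.

[14] T. Lattimore and A. György, *A second-order method for stochastic bandit convex optimisation*, Proc. Conference on Learning Theory (2023).

[15] H. Nikaidô and K. Isoda, *Note on non-cooperative convex games*, Pacific J. Math. 5 (1955), 807–815.

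[16] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica 33 (1965), 520–534.

[17] A. Saha and A. Tewari, *Improved regret guarantees for online smooth convex optimization with bandit feedback*, Proc. International Conference on Artificial Intelligence and Statistics (2011).

[18] L. Zhang and J. Chen, *A hybrid iterative method of solution for mixed equilibrium and optimization problems*, East Asian Math. J. 26 (2010), no. 1, 25–38.
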